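\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\br}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{littheorem}{Literature Theorem}[section]
\newtheorem{definition}{Definition}[section]

\title{Sharp recovery guarantees and the critical exponent of non-convex Hessian-Schatten regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-Schatten (HS) regularization avoids the staircase artifacts of total variation, but it blurs edges. In experiments, the images become sharper when a concave function with growth $t^q$ is applied to the singular values of the Hessian. We determine what this non-convexity gains and how much of it is needed. Consider images with $N$ pixels whose Hessian is non-zero at no more than $s$ of them. Up to constants, the number of Gaussian measurements that is necessary and sufficient for recovery with the penalty $t^q$ is $s\log(eN/s)$ for $q\le 1/2$, and $s(N/s)^{(2q-1)/(q+1)}$ for $1/2<q\le1$. Thus the convex HS norm needs $\sqrt{sN}$ measurements, and the optimal order is reached exactly when $q\le1/2$. For the $q$-shrinkage penalty we also find the sharp dependence on the threshold. The same polynomial gap appears in the error of noisy MRI reconstruction, even if the convex method is tuned with knowledge of the true image. For derivatives of order $k$ in dimension $2\le d<2k$, the critical exponent is $2(d-1)/(d+2k-2)$. The proofs rest on a piecewise polynomial decomposition that loses no logarithmic factor at the critical exponent.
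\end{abstract}

\section{Introduction}
Total variation (TV) \cite{rof} favours piecewise constant images, and so it turns ramps of intensity into staircases. The Hessian-Schatten (HS) norm \cite{hessian} favours piecewise affine images instead, at the price of softer edges. Ghulyani and Arigovindan \cite{ga} proposed to apply the non-convex $q$-shrinkage penalty \cite{shrinkage} to the singular values of the Hessian. With $q=1/2$, their penalty (QSHS) gave clearly better MRI reconstructions than the convex HS norm. Their analysis concerns the convergence of an algorithm, and they name the lack of recovery guarantees as a drawback of non-convexity. This leaves three questions. Does the penalty recover the image? Is it provably better than the convex one? Which $q$ should be used?

The existing theory does not suggest a large gain. For stable recovery of sparse vectors, the number of measurements has the order $s\log(eN/s)$ for every fixed $q\in(0,1]$ \cite{fpru}. For images with sparse gradient, convex TV is already optimal up to logarithms \cite{nw,kw,adx}; non-convex first-order penalties were recently treated in \cite{psv}. Exact recovery of sparse vectors by shrinkage is proved in \cite{shrinkage} when the exponent and the threshold are small enough, depending on the data. Lin and Li \cite{linli} showed that a small $q$ weakens the role of the frame condition number in sufficient conditions for $l_q$-analysis. For convex higher-order penalties on grids, minimax denoising rates are given in \cite{ktf}. The closest lower bound is that of Cai and Xu \cite{caixu}: one-dimensional TV needs order $\sqrt{sN}$ Gaussian measurements, which is sharp up to a logarithm. That obstruction disappears when the jumps are well separated \cite{gms}. We know of no sharp sampling bound for an HS penalty, convex or not.

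We show that for the Hessian the gain is polynomial in $N/s$, and that the value $q=1/2$ used in the experiments of \cite{ga} is the largest exponent that realizes all of it. The contributions are:
\begin{enumerate}
\item a stable recovery guarantee for QSHS, for Gaussian and for variable-density Fourier measurements (Theorem \ref{thm:upper});
\item lower bounds that match the Gaussian guarantee up to constants, in the image size, the sparsity and the shrinkage threshold. Above the critical exponent the polynomial lower bound holds for \emph{every} non-constant image with a fixed number of equally spaced grey levels (Theorem \ref{thm:lower});
\item the same transition for the error of the MRI restoration cost of \cite{ga} under Gaussian noise (Theorem \ref{thm:mri}); and
\item a decomposition of images with higher-order differences in $l_q$, from which the upper bounds follow (Proposition \ref{prop:dec}).
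\end{enumerate}

\subsection{Organization of the paper}
Section \ref{sec:form} defines the penalty and the critical exponent. The main results are stated in Section \ref{sec:rest} and are used in Section \ref{sec:comp} to compare the penalties. All proofs are in Section \ref{sec:proofs}.

\section{Formulation}\label{sec:form}
\subsection{Forward model}
An image is a real function $u$ on the periodic grid $\Lambda=\{0,\dots,n-1\}^d$, where $n\ge2$ is a power of two and $N=n^d$. We observe
\[
y=\cT u+\eta ,
\]
where $\cT$ is linear. We call $\cT$ \emph{Gaussian} if it is an $m\times N$ matrix, $m\geq 1$, with independent $\mathcal N(0,1/m)$ entries. In MRI, $\cT=\cT_\Omega$ is the unitary discrete Fourier transform restricted to a mask $\Omega\subset\{-n/2+1,\dots,n/2\}^d$. The Euclidean norm is $\|\cdot\|$. Complex spaces carry the real part of the Hermitian product, and adjoints and dimensions are real.

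We fix the dimension $d$, the order of differentiation $k$ and the exponent $q$, with
\[
2\le d<2k,\qquad 0<q\le1 .
\]
The setting of \cite{ga} is $d=k=2$. Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d,k,q$ unless we say otherwise.

\subsection{Hessian-Schatten norm regularization}
Let $\partial_i$ be the periodic forward difference in direction $i$. At a pixel $\br$, let $[\cH u]_\br$ be the $d\times d^{k-1}$ matrix with entries $\partial_{i_1}\cdots\partial_{i_k}u(\br)$. For $k=2$ this is the discrete Hessian. The singular values of such a matrix $X$ are $\sigma_1(X)\ge\dots\ge\sigma_d(X)$, and we write
\[
|X|=\sigma_1(X),\qquad \|\cH u\|_p=\Big(\sum_\br|[\cH u]_\br|^p\Big)^{1/p}.
\]
The HS norm \cite{hessian} is the sum over the pixels of a Schatten norm of $[\cH u]_\br$. A pixel is \emph{active} if $[\cH u]_\br\ne0$. In a piecewise affine image, the active pixels lie along the jumps and the creases.

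\subsection{Shrinkage penalty}
\begin{littheorem}[{\cite[Theorem II.4, Lemma III.2 and (17)]{shrinkage}}]\label{lit:shrink}
Let $0<q<1$ and $\lambda>0$. The map $x\mapsto\max\{|x|-\lambda^{2-q}|x|^{q-1},0\}\operatorname{sign}(x)$ is the proximal map of $\lambda\tilde g$, where $\tilde g$ is even and continuous, vanishes at $0$, and is increasing and concave on $[0,\infty)$. For $t>0$ we have $\tilde g'(t)=(\lambda/x)^{1-q}$, where $x>\lambda$ solves $x-\lambda^{2-q}x^{q-1}=t$.
\end{littheorem}

The power of $|x|$ is printed as $1-q$ in \cite{ga}; we follow the original definition. We normalize the penalty as $g=q\lambda^{q-1}\tilde g$ and put $\beta=\lambda^{1-q}$. We also allow the limit $\lambda=0$, which means $g(t)=t^q$ and $\beta=0$. For $q=1$ the threshold plays no role, and we always take $\lambda=\beta=0$.

\subsection{The QSHS penalty and its critical exponent}
For a set $S$ of pixels, define
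\[
f(X)=\sum_{i=1}^d g(\sigma_i(X)),\qquad \Phi_S(u)=\sum_{\br\in S}f([\cH u]_\br),\qquad \Phi=\Phi_\Lambda .
\]
For $d=k=2$, $\Phi$ is the QSHS penalty. For $q=1$ it is the convex HS norm. In that case all results below remain true, with the same proofs, if $f$ is any other Schatten norm.

The critical exponent and the associated rates are, for $0<p\le1$,
\begin{equation}\label{eq:crit}
q_*=\frac{2(d-1)}{d+2k-2}<1,\qquad
\theta_p=\frac{(d+2k-2)(p-q_*)}{2+2(k-1)p},\qquad
D_p(s)=\begin{cases}s\log(eN/s),&p\le q_*,\\ s^{1-\theta_p}N^{\theta_p},&p>q_*.\end{cases}
\end{equation}
For $d=k=2$ we get $q_*=1/2$ and $\theta_q=(2q-1)/(q+1)$. The value $1/2$ can be read off from a pyramid of width $R$ and unit Euclidean norm. Its Hessian has size $R^{-2}$ on about $R$ pixels, so its cost for $\lambda=0$ is about $R^{1-2q}$. For $q>1/2$ wide pyramids are almost free, and a reconstruction can use many of them to fit the data.

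For an integer $1\le s\le N$ and $a\ge0$, let $\cU(s,a)$ be the set of images with at most $s$ active pixels such that every non-zero singular value of every $[\cH u]_\br$ is at least $a$. The quantity that governs recovery is
\begin{equation}\label{eq:D}
D=D_q(s)+D_1(\kappa^2s),\qquad
\kappa=\Big(\frac{\lambda}{\max\{a,\lambda\}}\Big)^{1-q}\quad(\kappa=0\text{ if }\lambda=0).
\end{equation}
For $d=k=2$ the second term of $D$ is $\kappa\sqrt{sN}$. It accounts for the linear behaviour of $g$ below the threshold. If $\lambda=0$ it is absent, and one may take $a=0$.

\section{Image restoration problem}\label{sec:rest}
We study the constrained and the penalized problems
\begin{align}
&\min_v\ \Phi(v)\quad\text{subject to}\quad\|\cT v-y\|\le\varepsilon,\label{eq:con}\\
&\min_v\ \tfrac12\|\cT v-y\|^2+\rho\,\Phi(v).\label{eq:pen}
\end{align}
The penalty is continuous, is unchanged by adding constants, and is coercive on images of mean zero. Hence both problems have minimizers, provided \eqref{eq:con} is feasible. Throughout, a minimizer is a global minimizer.

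\begin{definition}
Let $\cP$ be the space of polynomials of degree less than $k$ in each of the $d$ variables. Dyadic cubes are obtained from $\Lambda$ by repeatedly halving all sides. Let $\Sigma_M$ be the set of images that agree with an element of $\cP$ on each cell of some partition of $\Lambda$ into at most $M$ dyadic cubes. We call $\cT$ \emph{$M$-isometric} if
\[
\tfrac34\|v\|^2\le\|\cT v\|^2\le\tfrac54\|v\|^2\qquad\text{for all }v\in\Sigma_M .
\]
\end{definition}

This is a model-based restricted isometry property in the sense of \cite{model}. For MRI we use a variable-density mask, following the idea of \cite{kw}. Given $m\le N$, include each frequency $\omega$ in $\Omega$ independently with probability
\begin{equation}\label{eq:mask}
\pi_\omega=\min\Big\{1,\ \frac m{2N}+\frac m{2Z_N}\prod_{i=1}^d\frac1{1+|\omega_i|}\Big\},
\qquad Z_N=\sum_\omega\prod_{i=1}^d\frac1{1+|\omega_i|}\lesssim\log^dN .
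\end{equation}
The expected size of $\Omega$ is at most $m$.

\begin{proposition}\label{prop:rip}
Let $M\ge1$.
\begin{enumerate}
\item[(a)] If $m\ge CM$, a Gaussian $\cT$ is $M$-isometric with probability at least $1-2e^{-cm}$.
\item[(b)] If $CM\log^{d+4}N\le m\le N$, the operator $\operatorname{diag}(\pi_\omega^{-1/2})\cT_\Omega$ is $M$-isometric with probability at least $0.99$.
\end{enumerate}
\end{proposition}

\subsection{Recovery guarantees}
\begin{theorem}\label{thm:upper}
There is a constant $C_1$ such that the following holds for every $(C_1D)$-isometric $\cT$. Let $u$ be any image, and let $S$ be a set of at most $s$ pixels at which all non-zero singular values of $[\cH u]_\br$ are at least $a$. Put $E=\Phi_{S^c}(u)$. If $\|\eta\|\le\varepsilon$, then every minimizer $\hat u$ of \eqref{eq:con} satisfies
\[
\|\hat u-u\|\lesssim\varepsilon+s^{1/2-1/q}E^{1/q}+s^{-1/2}(a+\lambda)^{1-q}E .
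\]
The last term is absent if $\lambda=0$. In particular, for $\varepsilon=0$ every $u\in\cU(s,a)$ is the unique minimizer.
\end{theorem}

We say that recovery of $u$ \emph{fails} if some $v$ satisfies $\cT v=\cT u$ and $\Phi(v)<\Phi(u)$. A \emph{digital image} is a non-constant image with values in $\{0,1,\dots,G\}$. In statements about digital images, the constants may also depend on $G$.

\begin{theorem}\label{thm:lower}
Let $s_0\le s\le N$, where $s_0$ depends only on $d$ and $k$.
\begin{enumerate}
\item[(a)] If $\cT$ is Gaussian and $m\le cD$, then with probability at least $1-2e^{-cD}$ recovery fails for some $u\in\cU(s,a)$.
\item[(b)] Let $\lambda=0$. Suppose that a real $m\times N$ matrix $\cT$ and an arbitrary map $\Delta$ satisfy
\[
\|\Delta(\cT u)-u\|\le A\,s^{1/2-1/q}\Phi_{S^c}(u)^{1/q}
\]
for all $u$ and all $|S|\le s$. Then $m\ge c_AD_q(s)$, where $c_A>0$ also depends on $A$.
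\item[(c)] Let $k=2$ and $q>q_*$. Let $u_0$ be any digital image with exactly $s$ active pixels. If $\cT$ is Gaussian and $m\le cD_q(s)$, then with probability at least $1-2e^{-cD_q(s)}$ recovery of $tu_0$ fails for every $t>0$ and every threshold $\lambda$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:rip}(a) and Theorems \ref{thm:upper} and \ref{thm:lower}(a), \emph{the number of Gaussian measurements needed to recover all of $\cU(s,a)$ has the exact order $D$}. Part (b) shows that no other measurements or decoder can give the stability of Theorem \ref{thm:upper} at a lower order. Part (c) shows that the loss above $q_*$ is not caused by contrived images.

\subsection{Guarantees for noisy MRI}
The Fourier transform diagonalizes differences. For this reason, noiseless Fourier data can allow exact recovery by convex penalties from few samples \cite{crt}, and parts (a) and (c) above make no claim about them. In MRI the gap appears in the response to noise. Let the real and imaginary parts of the entries of $\eta$ be independent $\mathcal N(0,\sigma^2)$ variables, and let $\cT=\cT_\Omega$ without weights, as in \cite{ga}.

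\begin{theorem}\label{thm:mri}
\begin{enumerate}
\item[(a)] For each $b\in(0,1]$ there are constants $C_2,C_3,C_4$, depending also on $b$, with the following property. Let $\lambda\le\sigma$, and define $D$ by \eqref{eq:D} with $a=\sigma$. Suppose that $\|\cT v\|\ge b\|v\|$ on $\Sigma_{C_2D}$, and take $\rho=C_3(\sigma^2D/s)^{1-q/2}$. With probability at least $1-e^{-D}$, for every $u$ with at most $s$ active pixels, every minimizer of \eqref{eq:pen} satisfies
\[
\|\hat u-u\|^2\le C_4\,\sigma^2D .
\]
\item[(b)] Let $k=2$ and $q>q_*$, and let $u_0$ be any digital image with exactly $s$ active pixels. Suppose that $\Omega$ contains all frequencies with $\max_i|\omega_i|\le D_q(s)^{1/d}$. Let $u=t_0u_0$, where $t_0=c_0\sigma\sqrt{D_q(s)/s}$ and $c_0>0$ is a suitable constant. With probability at least $1-Ce^{-cD_q(s)}$, simultaneously for all $\rho>0$ and all $\lambda$, every minimizer of \eqref{eq:pen} satisfies
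\[
\|\hat u-u\|^2\ge c\,\sigma^2D_q(s).
\]
For $q=1$ the same holds for $u=tu_0$ with any $t\ge t_0$.
\end{enumerate}
\end{theorem}

Part (a) puts no condition on the contrast of $u$. Both assumptions on the mask can be met at any fixed sampling fraction $m/N$. Indeed, suppose that $D\le c'N/\log^{d+4}N$, with $c'$ small in terms of that fraction. Then the mask \eqref{eq:mask} contains the frequencies required in (b). Since $\pi_\omega\ge m/(2N)$, Proposition \ref{prop:rip}(b) gives the assumption of (a), with $b^2=3m/(8N)$, with probability at least $0.99$.

\subsection{Computing the minimizer}
We do not claim that the ADMM iteration of \cite{ga} finds a global minimizer. However, in the regime of exact recovery the minimizer can be computed by the projected gradient method of \cite{model,blumensath}. Let $\Pi_K$ return a nearest point of $\Sigma_K$. It takes polynomially many operations: for each dyadic cube and each number of cells, one tabulates the best fit from the tables of its children (compare \cite{cart}).

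\begin{proposition}\label{prop:alg}
Let $\cT$ be as in Theorem \ref{thm:upper}, $u\in\cU(s,a)$ and $y=\cT u$. For a suitable $K\asymp s\log(eN/s)$ that does not depend on $u$, the iterates $v_0=0$, $v_{j+1}=\Pi_K(v_j+\cT^*(y-\cT v_j))$ satisfy $\|v_j-u\|\le2^{-j}\|u\|$.
\end{proposition}

\section{Comparison of the Penalties}\label{sec:comp}
Consider a digital phantom of fixed shape on finer and finer grids, so that $s\asymp N^{(d-1)/d}$. Table \ref{tab} lists $D_q(s)$ for the Hessian. In two dimensions, the convex HS norm needs order $N^{3/4}$ Gaussian measurements for this very image, while order $N^{1/2}\log N$ suffices for $q=1/2$. In the MRI setting of Theorem \ref{thm:mri}, at every contrast $t\ge t_0$, the squared error of the convex method is at least of order $\sigma^2N^{3/4}$. This holds even if $\rho$ is chosen to minimize the true error, as it is in the experiments of \cite{ga}. For $q=1/2$ the squared error is $O(\sigma^2N^{1/2}\log N)$.

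For $d=k=2$ and $q=1/2$, the shrinkage penalty has the same orders as $t^{1/2}$ once $\lambda\le as/N$, with $a=\sigma$ in the noisy case. These comparisons are asymptotic; we have not optimized the constants.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Dimension & Exponent & $D_q(s)$ & Phantom\\ \hline
$d=2$ & $q=1$ (convex) & $\sqrt{sN}$ & $N^{3/4}$\\
 & $1/2<q<1$ & $s(N/s)^{(2q-1)/(q+1)}$ & $N^{3q/(2q+2)}$\\
 & $q\le1/2$ & $s\log(eN/s)$ & $N^{1/2}\log N$\\ \hline
$d=3$ & $q=1$ (convex) & $s^{3/4}N^{1/4}$ & $N^{3/4}$\\
 & $4/5<q<1$ & $s(N/s)^{(5q-4)/(2q+2)}$ & $N^{3q/(2q+2)}$\\
 & $q\le4/5$ & $s\log(eN/s)$ & $N^{2/3}\log N$\\ \hline
\end{tabular}
\caption{The order $D_q(s)$ for $k=2$.}\label{tab}
\end{table}

\section{Theoretical Results and Proofs}\label{sec:proofs}
\subsection{Properties of the QSHS penalty}
Quotients by $\beta=0$ are read as $+\infty$.

\begin{lemma}\label{lem:pen}
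For $t\ge0$ and matrices $X,Y$,
\begin{gather}
\tfrac q2\min\{t^q,t/\beta\}\le g(t)\le\min\{t^q,t/\beta\},\label{eq:g}\\
g(|X|)\le f(X)\le d\,g(|X|),\qquad |f(X+Y)-f(X)|\le d\,g(|Y|).\label{eq:f}
\end{gather}
If $\lambda>0$ and all non-zero singular values of $X$ are at least $a$, then
\begin{equation}\label{eq:slope}
f(X)-f(X+Y)\le d\,(\kappa/\beta)|Y| .
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:g} is trivial for $\lambda=0$. Otherwise, Literature Theorem \ref{lit:shrink} gives $g'(t)=qx^{q-1}$ with $\max\{t,\lambda\}\le x\le t+\lambda$. Integration gives the upper bound. Concavity gives $g(t)\ge tg'(t)\ge qt(t+\lambda)^{q-1}$, and hence the lower bound.

Weyl's inequality states that $|\sigma_i(X+Y)-\sigma_i(X)|\le|Y|$. As $g$ is increasing and subadditive, \eqref{eq:f} follows. If $x>0$ and $x\ge a$, concavity and \eqref{eq:g} give
\[
g(x)-g(\max\{x-t,0\})\le t\,g(x)/x\le t\max\{a,\lambda\}^{q-1}=t\kappa/\beta .
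\]
Zero singular values cannot decrease, so \eqref{eq:slope} follows.
\end{proof}

For $|S|\le s$ and $0<p\le1$, H\"older's inequality and $\|\cH h\|_2\lesssim\|h\|$ give
\begin{equation}\label{eq:holder}
\sum_{\br\in S}|[\cH h]_\br|^p\lesssim s^{1-p/2}\|h\|^p .
\end{equation}
By \eqref{eq:f}, if $S$ contains the active pixels of $u$, then for all $h$ and $v$
\begin{equation}\label{eq:add}
\Phi(h+v)\le\Phi(h)+d\,\Phi(v),\qquad
\Phi(u+h)\ge\Phi(u)+\Phi(h)-2d\sum_{\br\in S}g(|[\cH h]_\br|).
\end{equation}

\subsection{A piecewise polynomial decomposition}
In what follows $p\in\{q,1\}$. Put
\[
\gamma_p=\frac12+\frac{k-1}d-\frac{d-1}{dp}.
\]
This number has the sign of $p-q_*$, and $\theta_p=\gamma_p/(\gamma_p+1/p-1/2)$. Let $e_p(M)=0$ for $M\ge N$. For $1\le M<N$ let
\[
e_p(M)=\begin{cases}\big(M/\log(eN/M)\big)^{1/2-1/p},&p\le q_*,\\ (N/M)^{\gamma_p}M^{1/2-1/p},&p>q_*.\end{cases}
\]
For $p>q_*$, $M<N$ and any real $s>0$, the definitions give
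\begin{equation}\label{eq:rate}
s^{1/p-1/2}e_p(M)=\big(D_p(s)/M\big)^{(1+(k-1)p)/(dp)} .
\end{equation}
For $p\le q_*$ and $M\ge s$, the left side is at most $(D_p(s)/M)^{1/p-1/2}$. Also $D\ge s$ and $D\gtrsim s\log(eN/s)\ge\log(eN)$. Hence, for each $\delta>0$, there is $C_\delta\ge1$ such that $M=C_\delta D$ satisfies
\begin{equation}\label{eq:small}
M\ge\log(eN),\qquad s^{1/q-1/2}e_q(M)\le\delta,\qquad\kappa\sqrt s\,e_1(M)\le\delta .
\end{equation}

\begin{proposition}\label{prop:dec}
There is a constant $C_0$ with the following property. Let $M\ge\log(eN)$, and suppose that $|[\cH h]_\br|\le\alpha(\br)+\alpha'(\br)$ for non-negative functions $\alpha,\alpha'$. Then $h$ is a finite sum $h_0+h_1+\cdots$ of elements of $\Sigma_{C_0M}$ with
\[
\sum_{j\ge1}\|h_j\|\lesssim e_q(M)\|\alpha\|_q+e_1(M)\|\alpha'\|_1 .
\]
\end{proposition}

As in local median decompositions \cite{lerner}, we approximate $h$ on each cube only outside a small exceptional set. The main point is that such an approximation needs the differences of $h$ only along a few random lines. This produces the exponent $\gamma_q$. Since $d\ge2$, the lines also avoid any given small subcube, and this removes the logarithmic loss at $q=q_*$. The subsequent counting of cubes is in the spirit of the weak-$l_1$ estimate for $BV$ in \cite{cdpx}.

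Let $\ell\ge1$ be an integer and $\mu$ a measure on $\Lambda$. For a dyadic cube $Q$ of side $R$, define
\[
\mu^\flat(Q)=\mu(Q)-\max_{Q'}\mu(Q'),
\]
where $Q'$ runs over the dyadic subcubes of $Q$ of side $2^{-\ell}R$. If $R<2^\ell$, put $\mu^\flat(Q)=\mu(Q)$.

\begin{claim}\label{cl:count}
For $t>0$, at most $2\ell\mu(\Lambda)/t$ dyadic cubes satisfy $\mu^\flat(Q)>t$.
\end{claim}
\begin{proof}
Say that a cube of side $2^{-j}n$ has level $j$. The cubes whose levels lie in one residue class modulo $\ell$ form a forest. Let $\nu(Q)$ be the number of cubes with $\mu^\flat>t$ in the subtree rooted at $Q$. We show by induction that $\nu(Q)\le2\mu(Q)/t-1$ whenever $\nu(Q)>0$.

If no child has $\nu>0$, then $\nu(Q)=1$ and $\mu(Q)>t$. If exactly one child $Q_1$ has $\nu>0$, then $Q$ itself is counted only when $\mu(Q)>\mu(Q_1)+t$. If at least two children have $\nu>0$, adding their bounds gives $\nu(Q)\le2\mu(Q)/t-2+1$. The bound holds in all three cases. Now sum over the roots and the residue classes.
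\end{proof}

Let $k_0$ be the smallest power of two with $k_0\ge k$. A dyadic cube of side $R<k_0$ has $R<k$, so every function on it agrees with an element of $\cP$. For $R\ge k_0$, translate the cube to $\{0,\dots,R-1\}^d$ and choose $t_1,\dots,t_d$ independently and uniformly in $\{0,\dots,R/k_0-1\}$. Let $L_i$ be Lagrange interpolation in the $i$th variable at the nodes $t_i+jR/k_0$, $0\le j<k$. The Lagrange basis polynomials are bounded by $k_0^{k-1}$ on $[0,R]$.

\begin{claim}\label{cl:remez}
If $P\in\cP$ satisfies $|P|\le t$ on all but fewer than $k_0^{-2d}|Q|$ pixels of a dyadic cube $Q$, then $|P|\lesssim t$ on $Q$.
\end{claim}
\begin{proof}
If $R<k_0$, the exceptional set is empty. Otherwise, each of the $k^d$ points of the random interpolation grid is uniform on a set of $k_0^{-d}|Q|$ pixels. With positive probability none is exceptional. Now use $P=L_1\cdots L_dP$.
\end{proof}

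Let $\mu$ and $\mu'$ be the measures with point masses $\alpha(\br)^q$ and $\alpha'(\br)$, and put
\[
\osc(Q)=R^{k-1}\Big[\big(R^{1-d}\mu^\flat(Q)\big)^{1/q}+R^{1-d}(\mu')^\flat(Q)\Big].
\]

\begin{claim}\label{cl:local}
For each $\delta\in(0,1)$ there are $\ell$ and $C$, depending also on $\delta$, such that every dyadic cube $Q$ has a polynomial $P_Q\in\cP$ with $|h-P_Q|\le C\osc(Q)$ on all but at most $\delta|Q|$ of its pixels. If $R<k_0$, we may take $P_Q=h$ on $Q$.
\end{claim}
\begin{proof}
Only $R\ge k_0$ needs proof. For a function $\phi$ on $\{0,\dots,R-1\}$, Newton's formula reads
\[
\phi(x)=\sum_{j<k}\binom xj\partial^j\phi(0)+\sum_{z=0}^{x-k}\binom{x-1-z}{k-1}\partial^k\phi(z).
\]
Interpolation reproduces the first sum and is bounded in the maximum norm. So the interpolation error of $\phi$ is at most $CR^{k-1}\sum_z|\partial^k\phi(z)|$. From the identity
\[
I-L_1\cdots L_d=\sum_{i=1}^dL_1\cdots L_{i-1}(I-L_i)
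\]
we obtain, for $x\in Q$,
\begin{equation}\label{eq:lines}
|h-L_1\cdots L_dh|(x)\lesssim R^{k-1}\sum_\Gamma\sum_{\br\in\Gamma}|[\cH h]_\br|
\le R^{k-1}\sum_\Gamma\big(\mu(\Gamma)^{1/q}+\mu'(\Gamma)\big).
\end{equation}
Here $\Gamma$ runs over at most $dk^{d-1}$ lines of $Q$. Each has some direction $i$, its coordinates before the $i$th are nodes, and those after the $i$th are the coordinates of $x$. The second inequality uses $q\le1$.

Choose $x$ uniformly in $Q$, independently of the nodes. Each $\Gamma$ equals any given line of its direction with probability at most $(k_0/R)^{d-1}$. Let $Q'$ attain the maximum in the definition of $\mu^\flat(Q)$, with $Q'=\emptyset$ if $R<2^\ell$. Then
\[
\mathbb P(\Gamma\cap Q'\ne\emptyset)\le(k_02^{-\ell})^{d-1},\qquad
\mathbb E\,\mu(\Gamma\setminus Q')\le(k_0/R)^{d-1}\mu^\flat(Q).
\]
The same holds for $\mu'$ and its own subcube. Take $\ell$ and $C$ large, and use Markov's inequality and a union bound. With probability at least $1-\delta$, all the lines satisfy $\mu(\Gamma)\le CR^{1-d}\mu^\flat(Q)$ and $\mu'(\Gamma)\le CR^{1-d}(\mu')^\flat(Q)$. For some choice of the nodes, this holds for at least a fraction $1-\delta$ of the pixels $x$. Take $P_Q=L_1\cdots L_dh$ for that choice and use \eqref{eq:lines}.
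\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dec}]
For $M\ge N$ take $h_0=h$. Assume that $M<N$.

\textbf{Step 1, expansion.} Fix $\delta$ in Claim \ref{cl:local} with $(1+2^d)\delta<k_0^{-2d}$. Let $Q^+$ be the dyadic parent of $Q$. Since $P_Q=h$ on single pixels,
\begin{equation}\label{eq:expand}
h=P_\Lambda+\sum_{Q\ne\Lambda}(P_Q-P_{Q^+})\one_Q .
\end{equation}
Put $w(Q)=\mu^\flat(Q)+\mu^\flat(Q^+)$, and define $w'$ from $\mu'$ in the same way. By Claims \ref{cl:remez} and \ref{cl:local},
\begin{equation}\label{eq:atom}
\max_Q|P_Q-P_{Q^+}|\lesssim|Q|^{\gamma_q-1/2}w(Q)^{1/q}+|Q|^{\gamma_1-1/2}w'(Q).
\end{equation}
Split each term of the sum in \eqref{eq:expand} into two multiples of itself, in proportion to the two terms of \eqref{eq:atom}. We treat the two resulting families separately. It thus suffices to consider polynomial pieces $A_Q$, supported on $Q$, with $|A_Q|\lesssim|Q|^{\gamma_p-1/2}w(Q)^{1/p}$, and to prove the bound $e_p(M)\mu(\Lambda)^{1/p}$. By Claim \ref{cl:count}, the $j$th largest weight $w(Q)$ is $O(\mu(\Lambda)/j)$. The weights on any one level sum to $O(\mu(\Lambda))$.

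\textbf{Step 2, size of partitions.} Let $j_0$ be the largest integer with $2^{dj_0}\le M$. Say that a cube of level $j_0+i$ has depth $i$. The largest depth $L$ satisfies $1\le L\lesssim\log(eN/M)\le M$. A sum of polynomial pieces on cubes of depth at most $0$ and on a family $F$ of cubes of positive depth lies in $\Sigma_K$ with
\begin{equation}\label{eq:cells}
K=M+2^d\sum_{Q\in F}\operatorname{depth}(Q).
\end{equation}
To see this, start from the partition at level $j_0$ and split the ancestors of the cubes in $F$. We put $P_\Lambda$ and all pieces of depth at most $0$ into $h_0$. It remains to group the other cubes into blocks of total depth $O(M)$.

\textbf{Step 3, grouping.}

\emph{Case 1: $p\le q_*$.} Here $\gamma_p\le0$ and $p<1$. Order the cubes of positive depth by decreasing weight, and cut the list into blocks $F_0,F_1,\dots$ of $K=\lceil M/L\rceil$ cubes; the last block may be shorter. Each block has total depth at most $M+L$. Add $F_0$ to $h_0$, and let $h_j=\sum_{Q\in F_j}A_Q$ for $j\ge1$. The cubes containing a pixel have geometrically varying sizes. Therefore, as in \cite{temlyakov},
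\[
\Big\|\sum_{Q\in F_j}|Q|^{-1/2}\one_Q\Big\|^2\lesssim\sum_\br\max_{Q\in F_j}\frac{\one_Q(\br)}{|Q|}\le K .
\]
Hence $\|h_j\|\lesssim\sqrt K\,(\mu(\Lambda)/(jK))^{1/p}$. The sum over $j\ge1$ is at most $CK^{1/2-1/p}\mu(\Lambda)^{1/p}$, as required.

\emph{Case 2: $p>q_*$.} At each depth $i\ge1$, order the cubes by decreasing weight and put $K_i=\lfloor M/i^3\rfloor+1$. Add the first $K_i-1$ cubes to $h_0$. Their total depth over all $i$ is at most $2M$. Cut the remaining cubes of depth $i$ into consecutive blocks of $K_i$ cubes, each of total depth at most $M+L$. Each block gives one $h_j$.

Let $w_1,w_2,\dots$ be the largest weights in these blocks. Then $w_1\lesssim\mu(\Lambda)/K_i$, and $w_{j+1}$ is at most the mean weight of block $j$. So $\sum_jw_j\lesssim\mu(\Lambda)/K_i$. Cubes of depth $i$ are disjoint and have $O(2^{-di}N/M)$ pixels. As $p\le1$, the norms of the blocks of depth $i$ sum to at most a constant times
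\[
(2^{-di}N/M)^{\gamma_p}K_i^{1/2}\sum_jw_j^{1/p}
\lesssim2^{-di\gamma_p}\,i^{3(1/p-1/2)}\,e_p(M)\,\mu(\Lambda)^{1/p}.
\]
Since $\gamma_p>0$, the sum over $i$ converges.
\end{proof}

We use the proposition in the following form. Let $|S|\le s$. Take $\alpha(\br)=|[\cH h]_\br|$ if $\br\in S$ or $|[\cH h]_\br|\ge\lambda$, and $\alpha(\br)=0$ otherwise. Let $\alpha'$ be the remainder. By \eqref{eq:g} and \eqref{eq:holder}, the sum $\tau_M=\sum_{j\ge1}\|h_j\|$ satisfies
\begin{equation}\label{eq:tail}
\tau_M\lesssim e_q(M)\Big(|S|^{1/q-1/2}\|h\|+\Phi_{S^c}(h)^{1/q}\Big)+\beta e_1(M)\,\Phi_{S^c}(h).
\end{equation}
If $b\|v\|\le\|\cT v\|\le2\|v\|$ on $\Sigma_{C_0M}$, with $0<b\le1$, then also
\begin{equation}\label{eq:re}
\|h\|\le b^{-1}\|\cT h_0\|+\tau_M\le b^{-1}\big(\|\cT h\|+3\tau_M\big).
\end{equation}

\subsection{Properties of the forward models}
A partition into at most $M$ dyadic cubes corresponds to a tree with at most $2M$ nodes. Listing which nodes are split, in depth-first order, gives a prefix-free code. Hence $\Sigma_M$ is a union of at most $4^M$ subspaces of dimension at most $k^dM$.

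\begin{littheorem}[{\cite[Theorem 9.26]{fr}}]\label{lit:gauss}
Let $m\ge j$ and $t>0$. The smallest singular value of an $m\times j$ matrix of independent standard normal entries is at least $\sqrt m-\sqrt j-t$, and the largest is at most $\sqrt m+\sqrt j+t$. Each bound fails with probability at most $e^{-t^2/2}$.
\end{littheorem}

\begin{littheorem}[{\cite{rv}, \cite[Lemma 12.36]{fr}}]\label{lit:rv}
For $1\le j\le N$, let $\|B\|_{(j)}$ be the supremum of $|z^*Bz|$ over unit vectors with at most $j$ non-zero entries. If $x_1,\dots,x_N\in\mathbb C^N$ have entries of modulus at most $A$, and $\epsilon_i$ are independent random signs, then
\[
\mathbb E\Big\|\sum_i\epsilon_ix_ix_i^*\Big\|_{(j)}\le CA\sqrt j\,\log^2(eN)\,\Big\|\sum_ix_ix_i^*\Big\|_{(j)}^{1/2}.
\]
\end{littheorem}

\begin{proof}[Proof of Proposition \ref{prop:rip}]
For (a), apply Literature Theorem \ref{lit:gauss} with $t=\sqrt m/20$ to each of the subspaces and take a union bound.

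For (b), we use a multiwavelet basis as in \cite{alpert}. Take an orthonormal basis of $\cP$ on $\Lambda$. For each dyadic cube $Q$ of side at least $2$, add an orthonormal basis of the functions supported on $Q$ that are in $\cP$ on each child and are orthogonal to $\cP$. This gives an orthonormal basis of $\R^N$. An element of $\Sigma_M$ has at most $j=\min\{N,\lceil CM\rceil\}$ non-zero coefficients, because cubes contained in a cell contribute none.

Each basis vector is a sum of at most $2^d$ pieces $P\one_Q$ of norm at most $1$. Let $Q$ have side $R\ge k_0$. By Chebyshev's inequality and Claim \ref{cl:remez}, $|P|\lesssim R^{-d/2}$ on $Q$. Expand $P$ in products of Lagrange polynomials. Each factor has bounded size and total variation. By summation by parts, its exponential sum at frequency $\omega_i$ is at most
\[
C\min\{R,n/|\omega_i|\}\lesssim\big(Rn/(1+|\omega_i|)\big)^{1/2}.
\]
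So the Fourier coefficient of the piece at $\omega$ is $O(\prod_i(1+|\omega_i|)^{-1/2})$. For $R<k_0$ the coefficient is $O(N^{-1/2})$, and the same bound holds.

Let $f_\omega^*$ be the row of the Fourier transform at $\omega$, written in this basis. If $\pi_\omega<1$, the entries of $\pi_\omega^{-1/2}f_\omega$ are $O(\sqrt{Z_N/m})$. Since $\sum_\omega f_\omega f_\omega^*=I$, the deviation from an isometry on $\Sigma_M$ is at most
\[
\xi=\Big\|\sum_{\omega:\,\pi_\omega<1}\big(\pi_\omega^{-1}\one_{\omega\in\Omega}-1\big)f_\omega f_\omega^*\Big\|_{(j)} .
\]
Symmetrization and Literature Theorem \ref{lit:rv} give $\mathbb E\xi\lesssim(M\log^{d+4}N/m)^{1/2}(1+\mathbb E\xi)^{1/2}$. Under the assumption on $m$ we get $\mathbb E\xi\le1/400$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of the recovery guarantees}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $h=\hat u-u$, so that $\|\cT h\|\le2\varepsilon$. From $\Phi(\hat u)\le\Phi(u)$ and \eqref{eq:f},
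\[
\Phi_{S^c}(h)\le\Phi_{S^c}(\hat u)+dE\le(d+1)E+\Phi_S(u)-\Phi_S(u+h).
\]
Lemma \ref{lem:pen} and \eqref{eq:holder} now give two bounds:
\[
\Phi_{S^c}(h)^{1/q}\lesssim E^{1/q}+s^{1/q-1/2}\|h\|,\qquad
\beta\,\Phi_{S^c}(h)\lesssim\beta E+\kappa\sqrt s\,\|h\| .
\]
Take $M=C_\delta D$ as in \eqref{eq:small}, and $C_1\ge C_0C_\delta$. Inserting the two bounds in \eqref{eq:tail} and using \eqref{eq:re}, we find
\[
\|h\|\lesssim\varepsilon+\delta\|h\|+\delta s^{1/2-1/q}E^{1/q}+\beta e_1(M)E ,
\]
with a constant independent of $\delta$. Fix $\delta$ small enough to absorb $\delta\|h\|$. The last term vanishes for $\lambda=0$. Otherwise $\beta e_1(M)\le\delta\beta/(\kappa\sqrt s)=\delta\max\{a,\lambda\}^{1-q}/\sqrt s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Apply \eqref{eq:expand} to $u$, with $\alpha(\br)=|[\cH u]_\br|$ and $\alpha'=0$. Whether $\mu^\flat(Q)$ vanishes depends only on the support of $\mu$. Claim \ref{cl:count}, applied to the counting measure of that support with $t=1/2$, shows that $O(s)$ weights are non-zero. By \eqref{eq:atom}, the expansion has $O(s)$ non-zero terms. The count \eqref{eq:cells} with $M=s$ gives $u\in\Sigma_K$ for $K=Cs\log(eN/s)$. We choose $C_1$ so large that $3K\le C_1D$.

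The rest is the argument of \cite{blumensath}. Put $x_j=v_j-u$. The projection $v_{j+1}$ is at least as close to $u+(I-\cT^*\cT)x_j$ as $u$ is. Hence
\[
\|x_{j+1}\|^2\le2\langle(I-\cT^*\cT)x_j,x_{j+1}\rangle .
\]
The common refinement of the partitions of $u,v_j,v_{j+1}$ has at most $3K$ cells. On the corresponding subspace, the form $I-\cT^*\cT$ has norm at most $1/4$. So $\|x_{j+1}\|\le\|x_j\|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mri}(a)]
Take $M=C_\delta D$ as in \eqref{eq:small}, with $\delta$ to be fixed in terms of $b$. Put $t=\sigma\sqrt{M/s}\ge\sigma$, $\rho=t^{2-q}$ and $C_2=C_0C_\delta$.

For a subspace $V$, the supremum of $\langle\eta,\cT v\rangle$ over $v\in V$ with $\|\cT v\|\le1$ is the norm of the projection of $\eta$ on $\cT V$. Apply Literature Theorem \ref{lit:gauss} with $j=1$, and take a union bound over the subspaces of $\Sigma_{2^iC_0M}$ for all $i\ge0$. With probability at least $1-e^{-M}$,
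\[
|\langle\eta,\cT v\rangle|\lesssim\sigma\sqrt{\vartheta M}\,\|\cT v\|\qquad\text{for all }\vartheta\ge1\text{ and }v\in\Sigma_{C_0\vartheta M}.
\]
Let $h=\hat u-u$, and decompose it at level $\vartheta M$ with $S=\emptyset$. Since $\|\cT\|\le1$,
\begin{equation}\label{eq:noise}
|\langle\eta,\cT h\rangle|\lesssim\sigma\sqrt{\vartheta M}\,\big(\|\cT h\|+\tau_{\vartheta M}\big).
\end{equation}
Introduce the normalized quantities
\[
X=\frac{\Phi(h)}{st^q},\qquad Y=\frac{\|\cT h\|}{t\sqrt s},\qquad Z=\frac{\|h\|}{t\sqrt s}.
\]
We have $e_p(\vartheta M)\le\vartheta^{1/2-1/p}e_p(M)$ and $\beta t^{q-1}\le\kappa$. So \eqref{eq:tail} and \eqref{eq:small} give
\begin{equation}\label{eq:normtail}
\frac{\tau_{\vartheta M}}{t\sqrt s}\lesssim\delta\big(\vartheta^{1/2-1/q}X^{1/q}+\vartheta^{-1/2}X\big).
\end{equation}
Compare the costs of $\hat u$ and $u$, use \eqref{eq:add}, \eqref{eq:holder} and \eqref{eq:noise}, and divide by $t^2s=\sigma^2M$. For every $\vartheta\ge1$ we obtain
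\[
\tfrac12Y^2+X\le CZ^q+\tfrac14Y^2+C\vartheta+C\delta\big(\vartheta^{1-1/q}X^{1/q}+X\big),
\]
where $C$ does not depend on $\delta$. Choose $\vartheta=\max\{1,X/(4C)\}$. Then $\vartheta^{1-1/q}X^{1/q}\lesssim X$. For small $\delta$ it follows that $Y^2+X\lesssim1+Z^q$.

On the other hand, \eqref{eq:re} and \eqref{eq:normtail} with $\vartheta=1$ give $bZ\lesssim Y+\delta(X^{1/q}+X)$. Hence $b^qZ^q\lesssim Y^q+\delta^q(1+X)$. If $\delta$ is small in terms of $b$, these inequalities bound $X$ and $Y$, and then $Z$, by constants depending on $b$. Finally, $\|h\|^2=Z^2\sigma^2M$.
\end{proof}

\subsection{Proof of the lower bounds}
\begin{littheorem}\label{lit:three}
We use the following three facts.
\begin{enumerate}
\item[(i)] \cite[Chapter I]{box} The box spline of $d+k-1$ vectors in $\R^d$, any $d$ of which are independent, is non-zero, compactly supported and of class $C^{k-2}$. It is a polynomial of total degree less than $k$ on each cell of a finite hyperplane arrangement.
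\item[(ii)] \cite{bl} A set $A$ containing at most half of the points of a cubic grid in $\mathbb Z^d$ is joined to its complement in that grid by at least $c|A|^{(d-1)/d}$ edges.
\item[(iii)] \cite[Lemma 10.12]{fr} If $s'<N'$, a set of size $N'$ has at least $(N'/(4s'))^{s'/2}$ subsets of size $s'$ whose pairwise intersections have size less than $s'/2$.
\end{enumerate}
\end{littheorem}

The next lemma supplies a large space of cheap images. It plays the role of the constant blocks in the one-dimensional argument of \cite{caixu}.

\begin{lemma}\label{lem:bump}
For $1\le M\le cN$ there is a space $V$ of images with $M\le\dim V\le2^dM$ such that, for $v\in V$ and $p\in\{q,1\}$ with $p>q_*$,
\begin{equation}\label{eq:bern}
\|\cH v\|_p\lesssim\|v\|/e_p(M),\qquad\|\partial_iv\|\lesssim M^{1/d}n^{-1}\|v\| .
\end{equation}
If $q>q_*$, $M\le D_q(s)$ and $\|v\|\lesssim t\sqrt s$, then
\begin{equation}\label{eq:cheap}
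\Phi(v)\lesssim\big(M/D_q(s)\big)^{1/d}s\,g(t).
\end{equation}
If $\cT$ is Gaussian with $m\le M/4$ and $z$ is a fixed image, then with probability at least $1-2e^{-M/32}$ there is $v\in V$ with $\cT v=\cT z$ and $\|v\|\le8\|z\|$.
\end{lemma}
\begin{proof}
Let $\varphi$ be the spline in (i), scaled and translated to have support in $(0,1)^d$. For $k=2$ a pyramid serves equally well. Choose a power of two $R$ with $M\le N/R^d\le2^dM$. For small $c$, $R$ is so large that the samples $\varphi(\br/R)$ have norm $\asymp R^{d/2}$. Their $k$th differences vanish except at $O(R^{d-1})$ pixels near the hyperplanes. There they are $O(R^{1-k})$, since $\varphi$ has bounded weak derivatives of order $k-1$.

Let $V$ be spanned by the translates $\varphi_Q$ of these samples to the dyadic cubes of side $R$. For $v=\sum_Qx_Q\varphi_Q$ we have $\|v\|\asymp R^{d/2}\|x\|$ and
\[
\|\cH v\|_p^p\lesssim R^{d-1-(k-1)p}\sum_Q|x_Q|^p\lesssim R^{d-1-(k-1)p}M^{1-p/2}\|x\|^p .
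\]
This is the first part of \eqref{eq:bern}. The second holds because $\varphi$ is Lipschitz.

By \eqref{eq:g} and \eqref{eq:f}, $\Phi(v)\le d\min\{\|\cH v\|_q^q,\|\cH v\|_1/\beta\}$. Since $\theta_p$ increases with $p$, we have $D_1(s)\ge D_q(s)$. So \eqref{eq:bern} and \eqref{eq:rate} give $\|\cH v\|_p^p\lesssim(M/D_q(s))^{1/d}st^p$ for $p=q$ and $p=1$. Now \eqref{eq:cheap} follows from the lower bound in \eqref{eq:g}.

Finally, use Literature Theorem \ref{lit:gauss}. With the stated probability, $\sqrt m\,\cT$ maps $V$ onto $\R^m$ with all $m$ singular values at least $\sqrt M/4$, and $\|\sqrt m\,\cT z\|\le2\sqrt M\|z\|$.
\end{proof}

Above the critical exponent, blurring over a bounded distance removes almost all of the cost of a digital image.

\begin{lemma}\label{lem:blur}
Let $k=2$ and $q>q_*$, and let $u_0$ be a digital image with exactly $s$ active pixels. For each $\delta>0$ there is an image $z$ with $\|z-u_0\|\le C(\delta)\sqrt s$ such that, for all $t>0$ and all $\lambda$,
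\[
\Phi(tz)\le\delta s\,g(t),\qquad\text{whereas}\qquad\Phi(tu_0)\ge s\,g(t).
\]
\end{lemma}
\begin{proof}
The last inequality holds because a non-zero integer matrix has norm at least $1$. If $\partial_iu_0(\br)\ne0$, this difference cannot stay the same for $G$ further steps in direction $i$. Hence there is an active pixel within $G$ steps of $\br$. So $O(s)$ pairs of neighbouring pixels have different values.

Let $W$ be a large power of two, depending on $\delta$. If $n<W$, take $z=0$. Otherwise extend $u_0$ periodically, and let $z=\psi*u_0$, where $\psi$ is the threefold convolution of the uniform distribution on $\{0,\dots,W-1\}^d$. Then $\|z-u_0\|\lesssim W\max_i\|\partial_iu_0\|\lesssim W\sqrt s$. The second differences of $\psi$ have sum zero and size $O(W^{-d-2})$.

For a dyadic cube $Q$ of side $W$, let $Q^*$ be the concentric cube of side $7W$. Let $J_Q$ be the minimum of $W^{d-1}$ and the number of neighbouring pairs in $Q^*$ with different values. Then $\sum_QJ_Q\lesssim s$. Apply (ii) to the sets where $u_0$ is above and below its median on $Q^*$. It shows that $u_0$ differs from this median at $O(J_Q^{d/(d-1)})$ points of $Q^*$; for $J_Q=W^{d-1}$ this is trivial. Subtracting the median, we get for $p\in\{q,1\}$
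\[
\sum_{\br\in Q}|[\cH z]_\br|^p\lesssim W^{d-p(d+2)}J_Q^{pd/(d-1)}
\le J_Q\max\{W^{d-p(d+2)},\,W^{1-2p}\}.
\]
The last step uses that $J_Q=0$ or $1\le J_Q\le W^{d-1}$. Both exponents of $W$ are negative, since $p>q_*=2(d-1)/(d+2)\ge d/(d+2)\ge1/2$. So $\|\cH z\|_q^q/s$ and $\|\cH z\|_1/s$ are as small as we wish when $W$ is large. The claim follows from \eqref{eq:g} and \eqref{eq:f}.
\end{proof}

Put $s_0=(8k_0)^d$ and $s'=\lfloor s/s_0\rfloor\asymp s$. A \emph{spike image} is the indicator of $s'$ points of the sublattice with spacing $2k_0$. The active pixels of different spikes are disjoint. Each spike has at most $(2k_0)^d$ of them, and at each of them $\cH$ has norm at least $1$. The next lemma adapts the packing argument of \cite{fpru}.

\begin{lemma}\label{lem:pack}
For $\delta\in(0,1)$ there is $c(\delta)>0$ with the following property. If $s\ge s_0$ and $\cT$ is a real $m\times N$ matrix with $m\le c(\delta)s\log(eN/s)$, then there are images $z,v$ with $\cT z=\cT v$ and $\|\cH v\|_q^q\le\delta s$, where $z$ is integer-valued and has between $s'$ and $s$ active pixels.
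\end{lemma}
\begin{proof}
By (iii), there are at least $(4N/s)^{s'/2}$ spike images $u_1,u_2,\dots$ such that each difference $u_i-u_j$, $i\ne j$, has between $s'$ and $s$ active pixels. These differences have mean zero, and $\|\cH(u_i-u_j)\|_q^q\lesssim s$.

Let $B$ be the image under $\cT$ of the set of images $v$ with mean zero and $\|\cH v\|_q\le1$. It has finite positive volume in its span, which has dimension at most $m$. The functional $\|\cH\cdot\|_q^q$ is subadditive. So all the sets $\cT(u_i-u_1)+(\delta s/2)^{1/q}B$ lie in $(Cs)^{1/q}B$. If they were disjoint, there would be at most $(2C/\delta)^{m/q}$ of them, which is false for small $c(\delta)$. Thus two of them meet, and we take $z=u_i-u_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In this proof $c_1$ is a small constant, and $c$ is chosen after it. Whenever Lemma \ref{lem:bump} is used, this ensures that $M$ is admissible and $m\le M/4$.

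\emph{Part (a).} One of the two terms in \eqref{eq:D} is at least $D/2$.

\emph{Case 1: $D_q(s)\ge D/2$ and $q\le q_*$.} Take $z,v$ from Lemma \ref{lem:pack}. For large $t$ we have $tz\in\cU(s,a)$ and $\Phi(tz)\ge\frac q2s't^q$. But $\Phi(tv)\le d\delta st^q$. For small $\delta$, recovery of $tz$ fails.

\emph{Case 2: $D_q(s)\ge D/2$ and $q>q_*$.} Let $u$ be $t$ times a spike image, with $t$ so large that $u\in\cU(s,a)$. Then $\|u\|\le t\sqrt s$ and $\Phi(u)\ge s'g(t)$. Apply Lemma \ref{lem:bump} with $M=c_1D_q(s)$. With the stated probability there is $v$ with $\cT v=\cT u$ and $\Phi(v)\lesssim c_1^{1/d}s\,g(t)$. For small $c_1$, recovery fails.

\emph{Case 3: $D_1(\kappa^2s)\ge D/2$.} Here $\lambda>0$. Take $u$ as in Case 2, with $t=C\max\{a,\lambda\}$. This is possible because the non-zero singular values produced by one spike form a fixed finite set. Then $\Phi(u)\gtrsim st^q$ and $\kappa t/\beta\lesssim t^q$. Apply Lemma \ref{lem:bump} with $M=c_1D_1(\kappa^2s)$. By \eqref{eq:bern}, and \eqref{eq:rate} with $\kappa^2s$ in place of $s$, the image $v$ with $\cT v=\cT u$ satisfies
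\[
\Phi(v)\lesssim\frac{t\sqrt s}{\beta e_1(M)}=c_1^{k/d}\,\frac{\kappa ts}\beta\lesssim c_1^{k/d}st^q .
\]
For small $c_1$, recovery fails.

\emph{Part (b).} Suppose that $m\le c_AD_q(s)$. Let first $q>q_*$, and take $M=c_1D_q(s)$. The space $V$ contains $v$ with $\cT v=0$ and $\|v\|=\sqrt s$. The assumption gives $\Delta(0)=0$. With $S=\emptyset$ and \eqref{eq:cheap}, it then gives $\sqrt s\lesssim Ac_1^{1/(dq)}\sqrt s$. This is false if $c_1$ is small in terms of $A$.

For $q\le q_*$, take $z,v$ from Lemma \ref{lem:pack}. The assumption gives $\Delta(\cT z)=z$, and then $\|z-v\|\lesssim A\delta^{1/q}\sqrt s$. Summing over the active pixels of $z$ and using \eqref{eq:holder}, we get
\[
s'\le\|\cH z\|_q^q\lesssim\|\cH v\|_q^q+s^{1-q/2}\|z-v\|^q\lesssim(1+A^q)\delta s .
\]
This is false for small $\delta$.

\emph{Part (c).} Take $z$ from Lemma \ref{lem:blur} with $\delta=1/2$, and let $M=c_1D_q(s)$. With the stated probability there is $v\in V$ with $\cT v=\cT(u_0-z)$ and $\|v\|\lesssim\sqrt s$. The image $t(z+v)$ has the same measurements as $tu_0$. By \eqref{eq:add} and \eqref{eq:cheap}, for small $c_1$,
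\[
\Phi(tz+tv)\le\big(\tfrac12+Cc_1^{1/d}\big)s\,g(t)<\Phi(tu_0).
\]
Neither $z$ nor $v$ depends on $t$ or $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mri}(b)]
Put $t_1=\sigma\sqrt{D_q(s)/s}$, so that $t_0=c_0t_1$. Let $h=\hat u-u$, and suppose that $\|h\|\le\delta t_0\sqrt s$ for a small constant $\delta$. We show that $\rho$ must be both large and small. The constants are fixed in the order $c_1,c_0,\delta$, and the random events below do not depend on $\rho$ or $\lambda$.

\textbf{Step 1, a small $\rho$ fits the noise.} Take $V$ from Lemma \ref{lem:bump} with $M=c_1D_q(s)$. We may assume $M\ge1$, since otherwise the probability bound is vacuous. The Fourier multiplier of $\partial_i$ has modulus at least $4|\omega_i|/n$. By \eqref{eq:bern}, the energy of $v\in V$ outside $\Omega$ is therefore at most $Cc_1^{2/d}\|v\|^2$. Fix $c_1$ so that $\|\cT v\|\ge\|v\|/2$ on $V$.

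Choose $v\in V$ such that $\cT v$ is the orthogonal projection of $\eta$ on $\cT V$. With probability at least $1-Ce^{-cM}$, we have $\sigma\sqrt M/2\le\|\cT v\|\lesssim\sigma\sqrt M$. For small $\delta$ we have $\|h\|\le\|\cT v\|/4$. Replacing $\hat u$ by $\hat u+v$ then changes the data term by
\[
\langle\cT h,\cT v\rangle-\tfrac12\|\cT v\|^2\le-\sigma^2M/16 .
\]
By \eqref{eq:add} and \eqref{eq:cheap}, it increases $\Phi$ by at most $Cs\,g(t_1)$. As $\hat u$ is a minimizer,
\begin{equation}\label{eq:rholarge}
\rho\gtrsim t_1^2/g(t_1).
\end{equation}

\textbf{Step 2, a large $\rho$ blurs the edges.} Take $z$ from Lemma \ref{lem:blur} with parameter $1/(4d)$, and put $x=t_0(z-u_0)$. Then $\|x\|\lesssim t_0\sqrt s$ and $\hat u+x=t_0z+h$. By \eqref{eq:add}, \eqref{eq:holder} and \eqref{eq:g},
\[
\Phi(\hat u+x)\le\Phi(h)+\tfrac14s\,g(t_0),\qquad
\Phi(\hat u)\ge\Phi(h)+(1-C\delta^q)s\,g(t_0).
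\]
For small $\delta$, adding $x$ thus lowers $\Phi$ by at least $s\,g(t_0)/2$.

The image $x$ is not random. So $|\langle\eta,\cT x\rangle|\le t_0\sqrt s\,\|x\|$ with probability at least $1-2e^{-c_0^2D_q(s)/2}$. On this event, adding $x$ changes the data term by
\[
\langle\cT h-\eta,\cT x\rangle+\tfrac12\|\cT x\|^2\le Ct_0^2s ,
\]
with $C$ independent of $c_0$. Minimality and the concavity bound $g(t_0)\ge c_0g(t_1)$ give
\[
\rho\lesssim t_0^2/g(t_0)\le c_0\,t_1^2/g(t_1).
\]
For small $c_0$ this contradicts \eqref{eq:rholarge}. Hence $\|h\|^2>\delta^2c_0^2\sigma^2D_q(s)$.

Finally, let $q=1$ and $u=tu_0$ with $t\ge t_0$. Step 1 is unchanged. The first estimates of Step 2, with $t$ in place of $t_0$, give $\Phi(\hat u)-\Phi(tz+h)\ge st/2$. Since $\hat u+x=(1-t_0/t)\hat u+(t_0/t)(tz+h)$, convexity shows that adding $x$ lowers $\Phi$ by at least $st_0/2$. The rest of Step 2 applies as before.
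\end{proof}

\section{References}
\begingroup
\renewcommand{\section}[2]{}
\endgroup

\end{document}
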